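\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\TX}{\mathbb{T}\mathbb{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NE}{\mathbb{NE}}
\newcommand{\BR}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Breg}{\mathcal{B}_{-g}}
\newcommand{\ptil}{\tilde{p}}
\newcommand{\fmax}{f_{\max}}
\newcommand{\dist}{\mathrm{dist}}

\title{\LARGE \bf Learning in Large Populations With Delayed Payoffs: \\ Bregman Meets Bode}
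\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a toll computed from the population state alone can make every well-behaved learning rule, however fast, converge to Nash equilibria although the payoffs have dynamics and delays of their own. Existing guarantees for all such rules assume that the payoff mechanism is counterclockwise dissipative (CCW), a property that lags and delays can destroy. We show that anticipation restores it. We consider time-invariant Lipschitz mechanisms with bounded delays, exponentially stable internal dynamics and a potential stationary game. A bounded toll that vanishes at rest, formed by infinitely many anticipatory terms, one per octave of time scales, makes each such mechanism CCW once its weight is large enough. A Lyapunov functional with one Bregman divergence per octave then gives convergence under every locally Lipschitz well-behaved rule and, for concave potentials, stability uniformly in the rule. For four or more strategies we prove two converses. First, the potential structure is necessary if learning must be achievable under every constant payoff offset. Second, for delayed mechanisms with sensitivity $\beta$ and no internal state, the least toll gain that handles all rules with a large Lipschitz constant $\Lambda$ is of order $\beta\log\Lambda$. This bound covers all tolls with an integrable Lipschitz kernel, linear or not.
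\end{abstract}

\section{Introduction}
\label{sec:intro}

In a population game~\cite{Sandholm2010}, many agents repeatedly choose among finitely many strategies by following a learning rule. A coordinator can often count how many agents use each strategy and can post tolls or subsidies. It seldom knows the rule, and it cannot set the pace at which the agents revise their choices. It may also have no model of the payoffs, which in applications such as road traffic respond to the population through physical dynamics and reach the agents late.

This paper determines when such a coordinator can nevertheless guarantee evolutionary Nash equilibrium learning, meaning convergence of the population state to the Nash equilibria of the underlying game. We require the toll to vanish at rest, so that it leaves those equilibria in place.

\subsection{Passivity, Delays and the Remaining Gap}

Two passivity notions govern learning under dynamic payoffs. The first, $\delta$-passivity~\cite{Fox2013,Park2019}, applies to particular families of rules. The second, counterclockwise dissipativity (CCW)~\cite{Angeli2006}, guarantees learning under every well-behaved rule~\cite{Martins2024,Hankins2025}. Our starting point is the work of Jeng and Martins~\cite{Jeng2026}, who turn CCW storage functions into rule-independent Lyapunov functions. They also study a nonlinear version of anticipation~\cite{Shamma2005}, in which the population state is compared with a smoothed copy of itself. They prove that adding this term to a potential game preserves CCW, with a Bregman divergence as storage.

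A memoryless potential game, however, is learned without any toll~\cite{Sandholm2001}. The mechanisms that need help are those that are not CCW, and even two parallel routes with delayed travel times form such a mechanism. The available remedies act on the rule. Convergence is proved for sufficiently slow revision in~\cite{Fischer2009,Como2019}, the revision rate is decreased online in~\cite{Park2022}, and a regularized rule is prescribed to the agents in~\cite{ParkLeonard}. The last work covers contractive games and time-varying delays, which we do not. In feedback optimization, time-scale separation is removed in~\cite{Bianchi2024} for a gradient controller, under a condition that can be enforced by a regularization that moves the optimum. Nonlinear systems are made negative imaginary in~\cite{Shi2022} using a model and state feedback. We know of no earlier toll that gives exact convergence, despite delays and unmodeled dynamics, for an unknown rule of arbitrary speed.

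\subsection{Main Objective, Contributions and Paper Structure}

We aim to enforce CCW by design. Our setting is that of time-invariant Lipschitz mechanisms with bounded delays, whose internal state is exponentially stable when the population is held fixed. Rules are locally Lipschitz. We prove the following.
\begin{enumerate}
\item If the stationary game is a potential game, then a sufficiently weighted sum of the anticipatory terms of~\cite{Jeng2026}, one per octave, makes the mechanism CCW (Theorem~\ref{thm:storage}). Every well-behaved rule then learns, with a common Lyapunov functional (Theorem~\ref{thm:learning}). With an adaptive weight, convergence needs no knowledge of the mechanism (Corollary~\ref{cor:adaptive}).
\item With at least four strategies, a toll that vanishes at rest and makes every such rule learn exists for every constant payoff offset if and only if the stationary game is a potential game (Theorem~\ref{thm:iff}). Thus the dynamics and the delays play no part in the answer.
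\item For potential stationary games and rules with Lipschitz constant $\Lambda$, about $\log_2\Lambda$ octaves suffice (Theorem~\ref{thm:finite}). With at least four strategies, the resulting logarithmic growth of the gain is optimal among tolls with an integrable Lipschitz kernel (Theorem~\ref{thm:lower}). In particular, no such toll handles all rules and all delays up to a given bound.
\end{enumerate}

Several ingredients are classical. Spreading relaxation rates evenly on a logarithmic scale is Biot's model of frequency-independent damping~\cite{Biot1958}, and for linear systems its logarithmic cost reflects Bode's integral relations~\cite{Bode1945}. Our sum over scales is in the spirit of Young integration~\cite{Young1936}. We keep the toll bounded by a device from funnel control~\cite{Ilchmann2002}, and we adapt its weight as in~\cite{WillemsByrnes}. Converse results for negative imaginary systems and for higher-order learning appear in~\cite{Khong2023,Abdelraouf2026}. Ours construct a memoryless rule that defeats a given toll.

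\paragraph*{\bf Paper structure} \S\ref{sec:framework} and \S\ref{sec:rules} set up the problem. The toll is defined in \S\ref{sec:toll} and analyzed in \S\ref{sec:lyap}. The converses are in \S\ref{sec:limits}, an application to traffic is in \S\ref{sec:example}, and \S\ref{sec:conclusions} lists what remains open.

\paragraph*{\bf Notation} A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, $\dist$ is the associated distance to a set, and $[a]_+:=\max\{a,0\}$. The history of a signal $x$ at time $t$ is the function $x^t(s):=x(t-s)$.

\section{Framework and Problem Formulation}
\label{sec:framework}

There are $n\geq2$ strategies. The population state $x(t)$ lists the shares of the strategies and belongs to the probability simplex $\X\subset\R^n$. We write $\TX$ for the space of vectors whose entries sum to zero.

\subsection{Learning Rules and Evolutionary Dynamics}

A rule is a locally Lipschitz map $\cT:\X\times\R^n\to\R^{n\times n}_{\geq0}$, where $\cT_{ij}(x,p)$ is the switching rate from $i$ to $j$ when the payoff vector is $p$. For $t\geq0$ it induces
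\begin{align}
\dot x&=\cV(x,p), \tag{EDM}\label{eq:EDM}\\
\cV_i(x,p)&:=\textstyle\sum_j\big(x_j\cT_{ji}(x,p)-x_i\cT_{ij}(x,p)\big).\nonumber
\end{align}
No growth condition in $p$ is imposed.

\subsection{Payoff Mechanisms With Dynamics and Delays}

Fix $\tau>0$. An \emph{input} is a Lipschitz function $x:[-\tau,\infty)\to\X$. The payoff before tolls is the output $w$ of
\begin{align}
\dot z(t)&=\cG\big(x(t),z(t)\big), && t\geq-\tau, \tag{PMa}\label{eq:PMa}\\
w(t)&=\cH(x^t,z^t), && t\geq0. \tag{PMb}\label{eq:PMb}
\end{align}
The internal state $z$ lies in a compact set $\Z\subset\R^m$, which is forward invariant for every input. The map $\cH$ acts on continuous histories over $[0,\tau]$. We allow $z$ to be absent.

\begin{assumption}\label{ass:PM}
There are positive constants $L,M,\gamma,\beta$, a map $\zeta:\X\to\Z$ and a probability measure $\mu$ on $[0,\tau]$ with the following properties.
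\begin{enumerate}
\item The maps $\cG$ and $\zeta$ are $L$-Lipschitz, and $\cG(y,\zeta(y))=0$. For all $y\in\X$ and $z\in\Z$, the flow $\Phi_y$ of~\eqref{eq:PMa} under the constant input $y$ obeys
\[
\|\Phi_y(t,z)-\zeta(y)\|\leq Me^{-2\gamma t}\|z-\zeta(y)\|,\quad t\geq0.
\]
\item For any two pairs of histories,
\[
\|\cH(\mathsf x,\mathsf z)-\cH(\bar{\mathsf x},\bar{\mathsf z})\|
\leq\beta\!\int\!\big(\|\mathsf x-\bar{\mathsf x}\|+\|\mathsf z-\bar{\mathsf z}\|\big)d\mu .
\]
\end{enumerate}
\end{assumption}

The first item is the usual stability hypothesis of singular perturbation theory~\cite{Khalil}. The second admits discrete and distributed delays, which may differ across strategies. We call $\beta$ the \emph{sensitivity}. Evaluating $\cH$ on constant histories gives the \emph{stationary game} $\cF(y):=\cH(y,\zeta(y))$, which is Lipschitz.

\subsection{Potential Games and Nash Equilibria}

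We call $\cF$ a potential game with potential $f:\X\to\R$ if $f(x(t))$ is a primitive of $\cF(x(t))'\dot x(t)$ along every Lipschitz path in $\X$. We set $\fmax:=\max_\X f$. Let $\BR(p)$ be the set of maximizers of $y'p$ over $y\in\X$. The Nash equilibria form the set $\NE(\cF):=\{x\in\X \mid x\in\BR(\cF(x))\}$. For concave $f$, they are exactly the maximizers of $f$~\cite{Sandholm2001}.

\subsection{Problem Formulation}

A \emph{toll} is a causal map from the input $x$ to a continuous signal $\ptil$ in $\R^n$, whose entries may have either sign. It has no access to $w$, $z$ or $\cT$. The agents respond to
\[
p=w+\ptil .
\]
The system \emph{starts from rest} if $x$ is constant up to time $0$ and all internal states are at the corresponding equilibrium.

\begin{definition}[\bf Vanishing at rest]
A toll vanishes at rest if, for every $\epsilon>0$, there is $\delta>0$ such that $\sup_t\|\ptil(t)\|\leq\epsilon$ whenever the system starts from rest and $\|\dot x\|\leq\delta$ almost everywhere.
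\end{definition}

We say that a rule \emph{learns} if every closed-loop solution satisfies
\begin{equation}\label{eq:learn}
\lim_{t\to\infty}\dot x(t)=0,\qquad \lim_{t\to\infty}\dist\big(x(t),\NE(\cF)\big)=0 .
\end{equation}
The problem is to find one toll that vanishes at rest and makes every rule in the class below learn, together with a Lyapunov functional that does not depend on the rule.

\section{Well-Behaved Rules and CCW}
\label{sec:rules}

We take the following two notions from~\cite{Martins2024,Jeng2026}.

\begin{definition}[\bf Well-behaved rule]
Let $\rho(x,p):=p'\cV(x,p)$. A rule is well-behaved if, for all $x\in\X$ and $p\in\R^n$,
\begin{align}
\cV(x,p)\neq0&\implies\rho(x,p)>0, \tag{PC}\\
\cV(x,p)=0&\iff x\in\BR(p). \tag{NS}
\end{align}
\end{definition}

For such a rule $\rho\geq0$, with equality exactly when $x\in\BR(p)$. Pairwise comparison rules, such as Smith's rule $\cT_{ij}=[p_j-p_i]_+$, are well-behaved. So are excess payoff rules, and the sums of either kind with imitative rules~\cite{Martins2024}. The class is closed under positive scaling, so it contains arbitrarily fast rules.

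\begin{definition}[\bf CCW]
A mechanism $x\mapsto p$ with a given initial condition is CCW if $\int_0^Tx'\,dp$ is bounded below, uniformly over $T>0$ and over the inputs that extend the initial condition.
\end{definition}

Our payoffs are continuous but need not be Lipschitz. We therefore use the Riemann--Stieltjes integral
\begin{equation}\label{eq:parts}
\int_0^Tx'\,dp=\big[p'x\big]_0^T-\int_0^Tp'\dot x\,dt ,
\end{equation}
which equals the usual $\int_0^Tx'\dot p\,dt$ when $p$ is Lipschitz. We call $\int p'\dot x\,dt$ the \emph{work} of the payoffs.

\section{Anticipatory Action at Every Time Scale}
\label{sec:toll}

The coordinator selects a rate $\lambda>0$, a weight $k>0$ and a function $g$ as follows. The simplest choice is $g(x)=-\|x\|^2/2$.

\begin{assumption}\label{ass:g}
The function $g:\R^n\to\R$ is three times continuously differentiable, and $v'\nabla^2g(q)v\leq-\|v\|^2$ for all $q\in\X$ and $v\in\TX$.
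\end{assumption}

Let $G:=\nabla g$, and let $L_G$ be its Lipschitz constant on $\X$. The toll uses smoothed states $q_0,q_1,\ldots$ in $\X$, with mismatches $v_j:=x-q_j$:
\begin{align}
\dot q_j&=2^j\theta(d)\,v_j,\qquad t\geq-\tau, \tag{ATa}\label{eq:ATa}\\
\ptil&=k\sum_{j\geq0}\big(G(x)-G(q_j)\big), \tag{ATb}\label{eq:ATb}
\end{align}
where
\[
d:=\sum_{j\geq0}2^j\|v_j\|^2,\qquad \theta(d):=\frac{\lambda}{\min\{1,2-d\}} .
\]
Each summand in~\eqref{eq:ATb} has the form studied in~\cite{Jeng2026}. While $d\leq1$, the filters are linear with rates $2^j\lambda$. For larger $d$ they all speed up together, which keeps the toll bounded. We abbreviate $\theta(d(t))$ to $\theta$.

An initial condition consists of a Lipschitz $x$ on $[-\tau,0]$, a point $z(-\tau)\in\Z$ and points $q_j(-\tau)\in\X$. We always require $\sup_j2^j\|v_j(-\tau)\|<\infty$ and $d(-\tau)<2$. The coordinator can ensure this by setting $q_j(-\tau)=x(-\tau)$.

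\begin{lemma}\label{lem:wellposed}
Under Assumptions~\ref{ass:PM} and~\ref{ass:g}, the following hold.
\begin{itemize}
\item[\textbf{(a)}] For every input,~\eqref{eq:ATa} has a unique solution. It satisfies $\sup_{j,t}2^j\|v_j\|<\infty$, $\sup_td<2$ and $\|\ptil\|\leq2kL_G$. The toll vanishes at rest.
\item[\textbf{(b)}] For every rule, the closed loop has a unique solution for all $t\geq0$, and $x$ is Lipschitz.
\end{itemize}
\end{lemma}

\paragraph*{\bf Proof} \emph{A priori bounds.} Each $q_j$ is an average of points of $\X$, so it lies in $\X$. As long as $d<2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:l1}
\textstyle\sum_j\|v_j\|\leq\sqrt{2d}<2 .
\end{equation}
This bounds $\ptil$. Since $w$ is bounded, $\|\dot x\|$ has a bound $\ell$ in closed loop as well as in open loop. From $\dot v_j=\dot x-2^j\theta v_j$ we obtain, if $\theta\geq\theta_1$ on $[t_0,t]$,
\begin{equation}\label{eq:max}
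2^j\|v_j(t)\|\leq\max\{2^j\|v_j(t_0)\|,\ \ell/\theta_1\}.
\end{equation}
Taking $\theta_1=\lambda$ bounds $2^j\|v_j\|$. It also gives $\|\ptil\|\leq2kL_G\ell/\lambda$ from rest.

Next take $0<\eta<\min\{1,2-d(-\tau)\}$ with $4\ell^2\eta\leq\lambda^2$. If $d(t_0)=2-\eta$ and $d\geq2-\eta$ on $[t_0,t]$, then~\eqref{eq:max} with $\theta_1=\lambda/\eta$ yields
\[
d(t)\leq2-\eta+2\ell^2\eta^2/\lambda^2\leq2-\eta/2 .
\]
Hence $d\leq2-\eta/2$ throughout.

\emph{Existence and uniqueness.} On $[t_0,t_0+T]$, replace $(\dot x,\theta)$ by measurable functions $(u,\omega)$ with $\omega\geq\lambda$, within distance one of the value of $(\cV(x,p),\theta(d))$ at $t_0$. Solve the linear equations $\dot v_j=u-2^j\omega v_j$. By~\eqref{eq:max}, $v_j=O(2^{-j})$. The change of $v_j$ over the interval is $O(\min\{T,2^{-j}\})$, and so is its Lipschitz constant with respect to $(u,\omega)$ in the supremum norm.

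Since $g$ is of class $C^3$, the corresponding changes and Lipschitz constants of $d$, $\ptil$ and $w$ are $O(\sum_j\min\{T,2^{-j}\})$, which tends to zero with $T$. Thus, for small $T$, the map $(u,\omega)\mapsto(\cV(x,p),\theta(d))$ is a contraction of this set of functions into itself. During the iteration we evaluate $\cV$, $\cG$ and $\cH$ at the projection of $x$ onto $\X$. The fixed point stays in $\X$ because $\cV$ points into $\X$. In open loop we keep $u=\dot x$ and iterate on $\omega$ only. The a priori bounds make $T$ independent of $t_0$. $\square$

\section{From Bregman Divergences to a Lyapunov Functional}
\label{sec:lyap}

In this section, $c,c_1,c_2,\ldots$ and $\kappa$ denote positive constants that depend only on $\lambda,\tau,L,M,\gamma$ and the diameter of $\Z$. The value of $c$ may change between occurrences. We define
\[
D:=\theta(d)\,d,\qquad e:=\|z-\zeta(q_0)\|,\qquad E:=D+e^2 .
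\]
Treating the cases $d\leq1$ and $d>1$ separately shows that
\begin{equation}\label{eq:q0}
\|v_0\|^2\leq d\leq D/\lambda,\qquad \|\dot q_0\|\leq\theta\sqrt d\leq\sqrt{\lambda D}+D .
\end{equation}

\subsection{Dissipation of the Toll and of the Internal State}

Let $\Breg(x,q):=g(q)-g(x)+G(q)'(x-q)\geq0$ be the Bregman divergence generated by $-g$. As in~\cite[Lemma~3]{Jeng2026}, the chain rule gives
\[
\tfrac{d}{dt}\Breg(x,q_j)=-\big(G(x)-G(q_j)\big)'\dot x+\dot q_j'\nabla^2g(q_j)v_j .
\]
Both terms are $O(2^{-j})$ by Lemma~\ref{lem:wellposed}, so we may sum over $j$ to get
\begin{equation}\label{eq:breg}
\tfrac{d}{dt}\,k\textstyle\sum_j\Breg(x,q_j)\leq-\ptil'\dot x-kD .
\end{equation}
For the internal state we use a standard converse Lyapunov construction.

\begin{lemma}\label{lem:W}
Under Assumption~\ref{ass:PM}, the function
\[
W(y,z):=\sup_{s\geq0}\ \exp(\gamma s)\,\|\Phi_y(s,z)-\zeta(y)\|
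\]
is Lipschitz and lies between $\|z-\zeta(y)\|$ and $M\|z-\zeta(y)\|$. If $z$ solves~\eqref{eq:PMa} and $y$ is any Lipschitz path in $\X$, then almost everywhere
\begin{equation}\label{eq:W}
\tfrac{d}{dt}W(y,z)\leq-\gamma W(y,z)+c\big(\|\dot y\|+\|x-y\|\big).
\end{equation}
\end{lemma}

\paragraph*{\bf Proof} The two bounds follow from Assumption~\ref{ass:PM}.1, which also shows that only $s\leq\gamma^{-1}\ln M$ matters in the supremum. Gr\"onwall's inequality then makes $W$ Lipschitz. The flow property gives $W(y,\Phi_y(h,z))\leq\exp(-\gamma h)W(y,z)$. Finally, $(y(t+h),z(t+h))$ is within $h(\|\dot y\|+L\|x-y\|)+o(h)$ of $(y(t),\Phi_{y(t)}(h,z(t)))$. $\square$

Take $y=q_0$ in~\eqref{eq:W}. Since $W$ is bounded,~\eqref{eq:q0} and Young's inequality give
\begin{equation}\label{eq:W2}
\tfrac{d}{dt}W(q_0,z)^2\leq-\gamma e^2+c_3D .
\end{equation}

\subsection{Work Along the Chain of Smoothed States}

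The work of $w$ involves $\dot x$, for which we have no rule-independent bound. The next lemma, which is the central step, expresses it as an exact derivative plus a remainder controlled by $E$. We join $q_0$ to $x$ through the points $q_1,q_2,\ldots$, and we price each segment at the payoff that the corresponding smoothed history would generate:
\begin{equation}\label{eq:J}
w_j(t):=\cH(q_j^t,z^t),\qquad J:=\sum_{j\geq0}w_j'(q_{j+1}-q_j).
\end{equation}
These quantities appear only in the analysis. By~\eqref{eq:l1}, $J$ is bounded. Let $\bar\mu$ be the sum of $\mu$ and the uniform probability measure on $[0,\tau]$.

\begin{lemma}\label{lem:work}
Let Assumptions~\ref{ass:PM} and~\ref{ass:g} hold, and let $\cF$ have potential $f$. For every input, $f(q_0)+J$ is Lipschitz and $\frac{d}{dt}\big(f(q_0)+J\big)=w'\dot x+R$, where, for almost every $t\geq0$,
\begin{equation}\label{eq:R}
|R(t)|\leq c_1\beta\Big(E(t)+\int E(t-s)\,\bar\mu(ds)\Big).
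\end{equation}
If $z$ is absent and $\lambda=1/\tau$, one may take $c_1=8$.
\end{lemma}

\paragraph*{\bf Proof} Let $J_N$ be the sum in~\eqref{eq:J} over $j<N$. Summation by parts gives
\begin{equation}\label{eq:tele}
\tfrac{d}{dt}\big(f(q_0)+J_N\big)=w_N'\dot q_N+R_*+\sum_{j<N}R_j,
\end{equation}
where
\begin{align*}
R_*&:=(\cF(q_0)-w_0)'\dot q_0,\\
R_j&:=\dot w_j'(q_{j+1}-q_j)-(w_{j+1}-w_j)'\dot q_{j+1}.
\end{align*}
Let a hat mark evaluation at time $t-s$. By Assumption~\ref{ass:PM},
\begin{align*}
\|\dot w_j\|&\leq\beta\int\big(2^j\hat\theta\|\hat v_j\|+L\|\hat v_0\|+L\hat e\big)\mu(ds),\\
\|w_{j+1}-w_j\|&\leq\beta\int\big(\|\hat v_j\|+\|\hat v_{j+1}\|\big)\mu(ds).
\end{align*}
Lemma~\ref{lem:wellposed} now shows that $R_j=O(2^{-j})$ uniformly in $t$. It also shows that $q_N\to x$ and $w_N\to w$ uniformly, and that the $\dot q_N$ are uniformly bounded. Hence $\dot q_N\to\dot x$ weakly on bounded intervals. Passing to the limit in the integrated form of~\eqref{eq:tele} proves the identity, with $R=R_*+\sum_jR_j$.

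\emph{The terms $R_j$.} Use $q_{j+1}-q_j=v_j-v_{j+1}$, the Cauchy--Schwarz inequality with weights $2^j$, and~\eqref{eq:l1}. This gives
\begin{multline*}
\sum_j|R_j|\leq\beta\int\Big((2\hat\theta+3\theta)\sqrt{d\hat d}\\
+3L\sqrt d\,\big(\|\hat v_0\|+\hat e\big)\Big)\mu(ds).
\end{multline*}
Because $\theta$ is a nondecreasing function of $d$, the first term of the integrand is at most $5\max\{D,\hat D\}$. By~\eqref{eq:q0}, the second is at most $c(E+\hat E)$.

\emph{The term $R_*$.} Put $I:=\int_{t-\tau}^tD$. The diameter of $\X$ is $\sqrt2$, so~\eqref{eq:q0} yields
\[
\|q_0-\hat q_0\|\leq\min\{\sqrt2,\sqrt{\lambda\tau I}+I\}\leq(\sqrt{\lambda\tau}+2^{1/4})\sqrt I .
\]
Assumption~\ref{ass:PM} and compactness then give
\begin{equation}\label{eq:Delta}
\|\cF(q_0)-w_0\|\leq c\beta\min\Big\{1,\ \sqrt I+\int\hat e\,\mu(ds)\Big\}.
\end{equation}
In the bound~\eqref{eq:q0} on $\|\dot q_0\|$, pair $D$ with the first entry of this minimum and $\sqrt{\lambda D}$ with the second. We obtain $|R_*|\leq c\beta(D+I+\int\hat e^2d\mu)$, and~\eqref{eq:R} follows.

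If $z$ is absent and $\lambda\tau=1$, the same steps give
\[
|R|/\beta\leq5D+5\textstyle\int\hat D\,d\mu+2.2\sqrt{DI/\tau}+\sqrt2D,
\]
so $c_1=8$ suffices. $\square$

\subsection{CCW Storage and Lyapunov Functional}

Set $c_2:=(3c_1+1)/\gamma$ and $\kappa:=3c_1+1+c_2c_3$, and define
\begin{multline}\label{eq:L}
\cL(t):=\fmax-f(q_0)-J+k\sum_j\Breg(x,q_j)\\
+c_2\beta W(q_0,z)^2+c_1\beta\int\!\!\int_{t-s}^tE(\sigma)\,d\sigma\,\bar\mu(ds).
\end{multline}
If $z$ is absent, the terms containing $c_2$ are dropped. In that case $\kappa=25$ for $\lambda=1/\tau$.

\begin{theorem}\label{thm:storage}
Let Assumptions~\ref{ass:PM} and~\ref{ass:g} hold, and let $\cF$ be a potential game with potential $f$. For every input, the tolled payoff $p=w+\ptil$ has the following properties.
\begin{itemize}
\item[\textbf{(a)}] For almost every $t\geq0$,
\begin{equation}\label{eq:Ldot}
\dot\cL\leq-p'\dot x-\beta E-(k-\kappa\beta)D .
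\end{equation}
\item[\textbf{(b)}] If $k\geq\kappa\beta$, then
\begin{equation}\label{eq:Llow}
\cL\geq\fmax-f(x)+c_4\beta\Big(\sum_j\|v_j\|^2+\|z-\zeta(x)\|^2\Big),
\end{equation}
and the mechanism $x\mapsto p$ is CCW, with storage $\cL+p'x$.
\end{itemize}
\end{theorem}

\paragraph*{\bf Proof} (a) The last term of~\eqref{eq:L} has derivative $c_1\beta\big(2E(t)-\int E(t-s)\bar\mu(ds)\big)$. Combining it with~\eqref{eq:breg},~\eqref{eq:W2} and Lemma~\ref{lem:work} gives
\[
\dot\cL\leq-p'\dot x+3c_1\beta E-kD+c_2\beta(c_3D-\gamma e^2),
\]
which is~\eqref{eq:Ldot}.

(b) We hold the input fixed and let the system relax, an argument familiar from thermodynamics~\cite{Coleman1964,Willems1972}. The value $\cL(t)$ depends only on the past, so we may assume that $x$ is constant after time $t$. Then $\sup_j2^j\|v_j\|$ and $\|z-\zeta(x)\|$ decay exponentially, and $\cL$ tends to $\fmax-f(x)$. By (a),
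\[
\cL(t)\geq\fmax-f(x(t))+\beta\int_t^\infty E .
\]
Along this input, $\frac{d}{dt}\sum_j\|v_j\|^2=-2D$, so $2\int_t^\infty E\geq\sum_j\|v_j(t)\|^2$. Moreover, $\|z-\zeta(x)\|^2\leq cE$ by~\eqref{eq:q0}, and $\|z-\zeta(x)\|$ decays at exponential rate at most $L$. Therefore $\|z(t)-\zeta(x(t))\|^2\leq c\int_t^\infty E$, which proves~\eqref{eq:Llow}.

Finally, (a) and~\eqref{eq:parts} give $\int_0^Tx'dp\geq[\cL+p'x]_0^T$. The right side is bounded below because $\cL\geq0$ and the bound on $p$ does not depend on the input. $\square$

\begin{theorem}\label{thm:learning}
Under the hypotheses of Theorem~\ref{thm:storage}, let $k\geq\kappa\beta$. For every well-behaved rule, the closed loop has the following properties.
\begin{itemize}
\item[\textbf{(a)}] The functional~\eqref{eq:L} satisfies $\dot\cL\leq-\rho(x,p)-\beta E\leq0$ almost everywhere.
\item[\textbf{(b)}] The rule learns, and $\ptil(t)\to0$.
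\item[\textbf{(c)}] Starting from rest, $f(x(t))\geq f(x(0))$ for all $t\geq0$.
\item[\textbf{(d)}] Suppose that $f$ is concave. For each $\epsilon>0$ there is $\delta>0$, independent of the rule, with this property. If $\dist(x(0),\NE(\cF))$, the Lipschitz constant of $x$ on $[-\tau,0]$, $\sup_j2^j\|v_j(-\tau)\|$ and $\|z(-\tau)-\zeta(x(-\tau))\|$ are all less than $\delta$, then, for all $t\geq0$,
\[
\dist(x,\NE(\cF))^2+\textstyle\sum_j\|v_j\|^2+\|z-\zeta(x)\|^2<\epsilon .
\]
\end{itemize}
\end{theorem}

\paragraph*{\bf Proof} Item (a) is~\eqref{eq:Ldot} with $p'\dot x=\rho$.

(b) Since $\cL\geq0$, both $\rho(x,p)$ and $E$ are integrable on $[0,\infty)$. By Lemma~\ref{lem:wellposed}, $x$ and the $q_j$ are Lipschitz, the series defining $d$ and $\ptil$ converge uniformly, and $\sup d<2$. Hence $\rho(x,p)$ and $E$ are uniformly continuous in time. Barb\u{a}lat's lemma~\cite{Khalil} shows that both tend to zero.

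It follows from~\eqref{eq:l1} that $\ptil\to0$. It follows from~\eqref{eq:Delta} and $v_0\to0$ that $w-\cF(x)\to0$. Every limit point $\bar x$ of $x$ thus satisfies $\rho(\bar x,\cF(\bar x))=0$. So $\bar x\in\NE(\cF)$ and $\cV(\bar x,\cF(\bar x))=0$, which proves~\eqref{eq:learn}.

(c) At rest, $\cL(0)=\fmax-f(x(0))$. Apply (a) and~\eqref{eq:Llow}.

(d) On $[-\tau,0]$ we have $2^j\|v_j\|=O(\delta)$ by~\eqref{eq:max}, and $e=O(\delta)$ by~\eqref{eq:W} with $y=x$. Since $f=\fmax$ on $\NE(\cF)$, we get $\cL(0)=O(\delta)$, with a constant that does not involve the rule. The claim follows from (a) and~\eqref{eq:Llow}, because $\fmax-f$ is bounded away from zero outside each neighborhood of $\NE(\cF)$. $\square$

The threshold $\kappa\beta$ requires only rough bounds on the mechanism. For convergence, even these can be dispensed with.

\begin{corollary}[\bf A toll without parameters]\label{cor:adaptive}
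Take $g(x)=-\|x\|^2/2$ and $\lambda=1$, and let the weight evolve by $\dot k=d$ with $k(0)=1$. For every mechanism that satisfies Assumption~\ref{ass:PM} and has a potential stationary game, every well-behaved rule learns. Moreover, $k$ stays bounded and $\ptil\to0$.
\end{corollary}

\paragraph*{\bf Proof} Since $k\leq1+2t$, the proof of Lemma~\ref{lem:wellposed} applies on each bounded interval. The variation of $k$ adds $d\sum_j\|v_j\|^2/2\leq D$ to $\dot\cL$, so
\[
\dot\cL\leq-\rho-\beta E-(k-\kappa\beta-1)D .
\]
Also, $\cL\geq-J$ is bounded below. If $k$ reaches $\kappa\beta+1$, then $E$, and hence $d=\dot k$, is integrable. So $k$ is bounded in either case, and $d$ is integrable. Consequently $p$, $\dot x$ and $\theta$ are bounded, and $D$ is integrable. The displayed inequality now makes $\rho$ and $E$ integrable, and we conclude as in Theorem~\ref{thm:learning}(b). $\square$

\subsection{Finitely Many Octaves}

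We say that a rule has \emph{speed} at most $\Lambda$ if, for all arguments,
\begin{equation}\label{eq:speed}
\|\cV(x,p)-\cV(\bar x,\bar p)\|\leq\Lambda\big(\|x-\bar x\|+\|p-\bar p\|\big).
\end{equation}
The \emph{truncated toll} keeps the indices $j=0,\ldots,N$ in~\eqref{eq:ATa}--\eqref{eq:ATb} and uses $\theta\equiv\lambda$. Its filters are linear and may start anywhere in $\X$. Put $\lambda_N:=2^N\lambda$ and $K_N:=2kL_G(N+1)$.

\begin{theorem}\label{thm:finite}
Let Assumptions~\ref{ass:PM} and~\ref{ass:g} hold, and let $\cF$ be a potential game. There is a constant $c_5$ such that, if
\begin{equation}\label{eq:N}
k\geq(\kappa+3)\beta,\qquad \lambda_N\geq2\Lambda(1+c_5\beta+K_N),
\end{equation}
then every well-behaved rule of speed at most $\Lambda$ learns under the truncated toll. For fixed $k$, the second condition holds with $N=\log_2\Lambda+O(\log\log\Lambda)$ as $\Lambda\to\infty$.
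\end{theorem}

\paragraph*{\bf Proof} Set $q_{N+1}:=x$, so that $v_{N+1}=0$ and $w_{N+1}=w$. Restrict the sums in $d$, $J$ and $\cL$ to $j\leq N$. The estimates in Lemma~\ref{lem:work} remain valid for every term except $(w-w_N)'\dot x$, which occurs in $R_N$. Hence
\begin{equation}\label{eq:LN}
\dot\cL\leq-\rho-\beta E-3\beta D+\beta\|\dot x\|\int\|v_N(t-s)\|\mu(ds).
\end{equation}
We show that $\dot x$ has little energy at frequencies above $\lambda_N$. Write $|\cdot|_T$ for the norm of $L^2[0,T]$, and $O(1)$ for quantities bounded in $T$. A solution of $\dot v=u-av$ with $a>0$ obeys
\begin{equation}\label{eq:filter}
a|v|_T\leq|u|_T+O(1).
\end{equation}
Thus $|\dot q_j|_T\leq|\dot x|_T+O(1)$. Likewise,~\eqref{eq:W} with $y=x$ and the bound $\|\dot z\|\leq L\|z-\zeta(x)\|$ give $|\dot z|_T\leq c|\dot x|_T+O(1)$. Therefore
\[
|\dot p|_T\leq(c_5\beta+K_N)|\dot x|_T+O(1).
\]
By~\eqref{eq:speed}, $\dot x$ is Lipschitz on $[0,\infty)$, and~\eqref{eq:N} gives $|\ddot x|_T\leq\frac12\lambda_N|\dot x|_T+O(1)$. Applying~\eqref{eq:filter} to $\ddot v_N=\ddot x-\lambda_N\dot v_N$ yields $|\dot v_N|_T\leq\frac12|\dot x|_T+O(1)$. Since $\dot x=\dot v_N+\lambda_Nv_N$, we get
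\[
|\dot x|_T\leq2\lambda_N|v_N|_T+O(1).
\]
The integral over $[0,T]$ of the last term in~\eqref{eq:LN} is then at most
\[
3\beta\lambda_N|v_N|_T^2+O(1)\leq3\beta\int_0^TD+O(1).
\]
As $\cL$ is bounded below, $\rho$ and $E$ are integrable. We conclude as in Theorem~\ref{thm:learning}(b). $\square$

The proof uses~\eqref{eq:speed} only for payoffs of norm at most $\sup\|\cH\|+K_N$. For large $N$, it therefore covers any well-behaved rule whose Lipschitz constant grows polynomially with $\|p\|$, including Smith's rule.

\begin{remark}[\bf When one octave suffices]
Suppose, in addition to the hypotheses of Theorem~\ref{thm:storage}, that there are no delays and that $w=\nabla_x\Psi(x,z)$ for a $C^2$ function $\Psi$. Take the truncated toll with $N=0$, and replace $J$ by $\Psi(x,z)-\Psi(q_0,z)$. The remainder in Lemma~\ref{lem:work} becomes
\[
R_*+\big(\nabla_z\Psi(x,z)-\nabla_z\Psi(q_0,z)\big)'\dot z=O(E).
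\]
The conclusions of Theorem~\ref{thm:learning} then hold for large $k$, at all speeds, with the single anticipatory term of~\cite{Jeng2026}. An example is the smoothed potential game $\dot z=\cF(x)-z$, $w=z$, for which $\Psi=z'x$.
\end{remark}

\section{What No Toll Can Do}
\label{sec:limits}

In this section $n\geq4$, so that $\TX$ contains orthonormal vectors $a_1,a_2,a_3$. We allow a constant offset $b\in\R^n$ in the payoffs, such as a change in the free-flow travel times of a network. An offset affects neither the constants in Assumption~\ref{ass:PM} nor the existence of a potential.

\subsection{From Positive Work to a Rule That Cycles}

Positive work around a loop does not mean that $p'\dot x>0$ at every point of it. A small displacement along a large offset can, however, spread the work evenly. This is the usual lift of a planar loop in sub-Riemannian geometry~\cite{Montgomery2002}.

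Let $\xi(\phi)=\xi_0+\epsilon_1a_1\cos\phi+\epsilon_2a_2\sin\phi$, with $\epsilon_1\epsilon_2\neq0$, be an ellipse in $\X$. Write $\partial$ for the derivative in the phase $\phi$. Let $r$ be a Lipschitz $2\pi$-periodic function with mean $2\bar r>0$. For $A>0$, define the closed curve
\begin{equation}\label{eq:lift}
\Gamma(\phi):=\xi(\phi)+\frac{a_3}{A}\int_0^\phi\big(2\bar r-r(\sigma)\big)d\sigma .
\end{equation}
For every $u\in\R^n$ we have
\begin{equation}\label{eq:liftwork}
(Aa_3+u)'\partial\Gamma=2\bar r+(u'\partial\xi-r)+\frac{u'a_3}{A}(2\bar r-r).
\end{equation}

\begin{lemma}\label{lem:rule}
Suppose that all entries of $\Gamma$ are at least $\varsigma>0$. Let $P>0$, and let $\Omega$ be a positive Lipschitz $2\pi$-periodic function. There is a well-behaved rule such that
\[
\cV(\Gamma(\phi),p)=\Omega(\phi)\,\partial\Gamma(\phi)
\]
whenever $\|p\|\leq P$ and $p'\partial\Gamma(\phi)\geq\bar r$. Its speed is bounded by a fixed polynomial in $n$, $P$, the reciprocals of $\bar r,\varsigma,|\epsilon_1|,|\epsilon_2|$, and the suprema and Lipschitz constants of $\Omega$ and $\partial\Gamma$.
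\end{lemma}

\paragraph*{\bf Proof} The curve $\Gamma$ projects onto $\xi$. So the phase, modulo $2\pi$, is a Lipschitz function on $\Gamma$, with constant $O(1/\min\{|\epsilon_1|,|\epsilon_2|\})$. Extend $\partial\Gamma$ coordinatewise to a Lipschitz map $Y:\X\to\TX$. Extend $\Omega$ to a Lipschitz map $\omega:\X\to[0,\infty)$ that vanishes wherever some $x_i\leq\varsigma/2$. With $C:=2\sup\|Y\|/\varsigma$, define
\begin{align*}
\chi&:=\min\{1,[p'Y/\bar r]_+\}\,\min\{1,[P+1-\|p\|]_+\},\\
\cT_{ij}&:=\chi\,\omega\,(Y_j+Cx_j)\\
&\qquad+\big(1-\chi+\dist(x,\Gamma)\big)\min\{1,[p_j-p_i]_+\}.
\end{align*}
These rates are nonnegative, and they induce
\[
\cV=\chi\omega Y+\big(1-\chi+\dist(x,\Gamma)\big)\cV^{\rm S},
\]
where $\cV^{\rm S}$ comes from a bounded, globally Lipschitz pairwise comparison rule. This gives the stated values of $\cV$ and the bound on the speed.

Both summands have a nonnegative inner product with $p$. If $x\notin\BR(p)$, the inner product of the second is positive unless $\chi=1$ and $x\in\Gamma$, and in that case the inner product of the first is positive. If $x\in\BR(p)$, then $\cV^{\rm S}=0$. Moreover, either $x$ is on the boundary and $\omega=0$, or all payoffs are equal and $\chi=0$. Thus (PC) and (NS) hold. $\square$

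\subsection{The Stationary Game Is the Only Obstruction}

\begin{theorem}\label{thm:iff}
Let $n\geq4$ and let Assumption~\ref{ass:PM} hold. The following are equivalent.
\begin{itemize}
\item[\textbf{(a)}] The stationary game $\cF$ is a potential game.
\item[\textbf{(b)}] For each $b\in\R^n$ there is a toll that vanishes at rest and makes every well-behaved rule learn $\NE(\cF+b)$ under the payoffs $w+b+\ptil$.
\end{itemize}
When they hold, a single toll works for all $b$.
\end{theorem}

\paragraph*{\bf Proof} Lemma~\ref{lem:wellposed} and Theorem~\ref{thm:learning} show that (a) implies (b), with a toll that does not depend on $b$.

Suppose that $\cF$ has zero circulation around every circle in the relative interior of $\X$. Then its mollifications have zero curl along $\TX$. So the projection of $\cF$ onto $\TX$ is a gradient in the interior, and $\cF$ is a potential game by continuity. Hence, if (a) fails, there is an interior circle $\xi$, suitably oriented, for which $r:=\cF(\xi)'\partial\xi$ has positive mean.

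Lift this circle by~\eqref{eq:lift}, and note that $\Gamma-\xi=O(1/A)$. By~\eqref{eq:liftwork}, we can fix a large $A$ and a small $\epsilon>0$ such that $\Gamma$ is interior and, with $b:=Aa_3$,
\[
\|p-\cF(\Gamma(\phi))-b\|\leq\epsilon\implies p'\partial\Gamma(\phi)\geq\bar r .
\]
Now take any toll that vanishes at rest, and apply the input $x(t)=\Gamma(\delta[t]_+)$ from rest. Assumption~\ref{ass:PM} and~\eqref{eq:W} with $y=x$ give $w-\cF(x)=O(\delta)$ uniformly in $t$. So $\|w+\ptil-\cF(x)\|\leq\epsilon$ at all times if $\delta$ is small. For the rule of Lemma~\ref{lem:rule} with $\Omega\equiv\delta$ and large $P$, this input solves the closed loop. It is periodic and nonconstant for $t\geq0$, so (b) fails. $\square$

The offset cannot be left out. Multiplying a potential game by a positive function of $x$ preserves learning, but it generally destroys the potential.

\subsection{The Gain Must Grow Logarithmically}

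\begin{definition}[\bf Gain]\label{def:gain}
A toll has gain at most $K$ if $\ptil(t)=U(x^t)$, where $U$ acts on Lipschitz histories $[0,\infty)\to\X$, vanishes on constant histories, and satisfies
\[
\|U(\mathsf x)-U(\bar{\mathsf x})\|\leq\int\|\mathsf x-\bar{\mathsf x}\|\,d\nu
\]
for a measure $\nu$ on $[0,\infty)$ of mass at most $K$. We call $\nu$ a Lipschitz kernel. The initial condition of such a toll is a history of $x$.
\end{definition}

The map $U$ may be nonlinear and nonsmooth, and its memory may be infinite. The truncated toll, with its filters driven by the past of $x$, has gain at most $K_N$.

\begin{theorem}\label{thm:lower}
Let $n\geq4$ and $\beta,\tau>0$. There are an absolute constant $C_0$ and a constant $C_1=C_1(n,\beta,\tau)$ with the following property. For every toll of gain at most $K$, there exist a delay $h\in(0,\tau]$, an offset $b$ and a well-behaved rule of speed at most $C_1\exp(C_0K/\beta)$ such that the closed loop with
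\[
p(t)=b-\beta x(t-h)+\ptil(t)
\]
has a nonconstant periodic solution.
\end{theorem}

\paragraph*{\bf Proof} We find a time scale on which the toll absorbs little work, and we use short bursts on that scale separated by long pauses. Put $B:=K+\beta$ and $\epsilon:=1/(4n)$, and let $x^\circ$ be the barycenter of $\X$. Implicit constants depend only on $n$. For $\eta,\delta\in[0,1]$, let
\begin{align*}
\xi(\phi)&:=x^\circ+\epsilon\big(a_1\sin^2(\phi/2)+\eta a_2\sin\phi\big),\\
\Omega(\phi)&:=\big(\delta+2|\sin(\phi/2)|\big)/h .
\end{align*}
Run $x=\xi(\phi)$ with $\dot\phi=\Omega(\phi)$ for all real times. Let $u(\phi)$ be the value of $-\beta x(t-h)+\ptil(t)$ when the phase is $\phi\in(0,2\pi)$. Then $u=O(B)$. The work per turn is
\[
\cW(\delta,\eta):=\int_0^{2\pi}u'\partial\xi\,d\phi .
\]

\emph{Step 1: a single burst.} For $\delta=\eta=0$, the motion is $x(t)=x^\circ+\epsilon a_1S(t/h)$, where $S:=\mathrm{sech}^2$. The delayed term does work $\beta\epsilon^2\varpi$, with
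\[
\varpi:=\int_0^\infty\big(S(t-1)-S(t+1)\big)|\dot S(t)|\,dt>0 .
\]
To bound the work of the toll, compare $x^t$ with the history $s\mapsto x^\circ+\epsilon a_1\exp(-s/h)S(t/h)$. On the latter, $U$ is a continuous function of the scalar $S(t/h)$, so it does no net work during the burst. The work of the toll is therefore at least $-\epsilon^2\int\psi(s/h)\nu(ds)$, where
\[
\psi(s):=\int_{\R}\big|S(t-s)-\exp(-s)S(t)\big|\,|\dot S(t)|\,dt .
\]
The function $\psi$ is $O(s)$ near zero and decays exponentially. So $I_\psi:=\int_0^\infty\psi(s)\,ds/s$ is a finite absolute constant, and Tonelli's theorem gives
\begin{equation}\label{eq:sumrule}
\int_0^\infty\Big(\int\psi(s/h)\,\nu(ds)\Big)\frac{dh}{h}\leq KI_\psi .
\end{equation}
Put $\ell:=2BI_\psi/(\beta\varpi)$. By~\eqref{eq:sumrule}, the inner integral is at most $\beta\varpi/2$ for some $h\in[\tau\exp(-\ell),\tau]$. Fix this $h$. Then $\cW(0,0)\geq\beta\epsilon^2\varpi/2$.

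\emph{Step 2: a periodic loop.} We have $\cW(0,\eta)-\cW(0,0)=O(B\eta)$. Take $\eta$ to be a small constant multiple of $\beta/B$. As $\delta\to0$, the history at each phase converges locally uniformly. Dominated convergence, first in $\nu$ and then in $\phi$, gives $\cW(\delta,\eta)\to\cW(0,\eta)$. We can thus fix $\delta>0$ with $\cW(\delta,\eta)\geq\beta\epsilon^2\varpi/4$.

\emph{Step 3: bounds that do not depend on $\delta$.} Let $B_1=O(B)$ bound $|u'\partial\xi|$, and let $\phi_0\in(0,1)$. As a function of time, $u$ has Lipschitz constant $O(B/h)$. On $[\phi_0,2\pi-\phi_0]$ we have $\Omega\geq\phi_0/(2h)$, so there $u'\partial\xi$ has Lipschitz constant $O(B/\phi_0)$ in $\phi$.

Let $\varrho$ equal $0$ within distance $\phi_0$ of the multiples of $2\pi$, equal $1$ beyond distance $2\phi_0$, and be linear in between. Set
\[
r:=\varrho\,u'\partial\xi-(1-\varrho)B_1\leq u'\partial\xi .
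\]
Then $\int_0^{2\pi}r\geq\cW(\delta,\eta)-8B_1\phi_0$. Take $\phi_0$ to be a small constant multiple of $\beta/B$. The mean $2\bar r$ of $r$ is then at least $\beta\epsilon^2\varpi/(16\pi)$. Moreover, $|r|\leq B_1$, and $r$ has Lipschitz constant $O(B^2/\beta)$.

\emph{Step 4: the rule.} Lift $\xi$ by~\eqref{eq:lift} and put $b:=Aa_3$. We have $\Gamma-\xi=O(B/A)$. So along $x=\Gamma(\phi)$ with $\dot\phi=\Omega(\phi)$, the payoff is $p=b+u+O(B^2/A)$. By~\eqref{eq:liftwork},
\[
p'\partial\Gamma\geq2\bar r-O(B^2/A).
\]
Take $A$ to be a large constant multiple of $B^2/\beta$. Then $p'\partial\Gamma\geq\bar r$, and all entries of $\Gamma$ are at least $\epsilon$. Lemma~\ref{lem:rule}, with $P=A+O(B)$, gives a well-behaved rule for which this periodic motion solves the closed loop.

The speed of this rule is at most a constant depending on $n,\beta,\tau$ times fixed powers of $B/\beta$ and $\exp(\ell)$. Both $\ln(B/\beta)$ and $\ell$ are at most an absolute multiple of $1+K/\beta$, which gives the stated bound. $\square$

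To state the resulting law, fix $n\geq4$, $\beta$ and $\tau$. Consider the mechanisms without internal state that satisfy Assumption~\ref{ass:PM} with these constants and have a potential stationary game. Let $K^*(\Lambda)$ be the infimum of the gains of tolls that make every well-behaved rule of speed at most $\Lambda$ learn under all of these mechanisms.

\begin{corollary}\label{cor:log}
For all sufficiently large $\Lambda$,
\[
\frac{\beta\ln\Lambda}{2C_0}\leq K^*(\Lambda)\leq81\,\beta\ln\Lambda .
\]
\end{corollary}

\paragraph*{\bf Proof} Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, apply Theorem~\ref{thm:finite} with $g=-\|x\|^2/2$, $\lambda=1/\tau$ and $k=28\beta$. Then $K_N=56\beta(N+1)$, and $56/\ln2<81$. $\square$

\subsection{Further Discussion}

Linearization explains the design. At frequency $\omega$, the payoff $-\beta x(t-h)$ does work per cycle proportional to $\beta\sin(\omega h)$, which does not decay as $\omega$ grows. An anticipatory term with rate $\lambda$ absorbs work proportional to $k\lambda\omega/(\lambda^2+\omega^2)$, so it is effective only near $\omega=\lambda$. Each octave in which the population can oscillate thus needs its own share of the gain. Inequality~\eqref{eq:sumrule} is a nonlinear counterpart of the Bode integral that expresses this cost.

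On slow motions, the toll with $g=-\|x\|^2/2$ is approximately $-(2k/\lambda)\dot x$. It acts as friction, and it can slow down a population that would have converged without it. Charging this derivative directly would make~\eqref{eq:EDM} an implicit equation. Our toll is bounded and never differentiates $x$.

\section{Congestion Game With Link Dynamics and Late Reports}
\label{sec:example}

Consider a network with $m$ links, $n$ routes and link-route incidence matrix $\Pi$. The load $z_l$ of link $l$ follows the demand at rate $\gamma_l>0$. Its latency $\ell_l(z_l)$ is Lipschitz and nondecreasing, and it enters the reported cost of route $i$ after a delay $\tau_{li}\leq\tau$:
\begin{align*}
\dot z_l&=\gamma_l\big((\Pi x)_l-z_l\big),\\
w_i(t)&=-\textstyle\sum_l\Pi_{li}\,\ell_l\big(z_l(t-\tau_{li})\big).
\end{align*}
Assumption~\ref{ass:PM} holds with $\Z=[0,1]^m$, $\zeta(x)=\Pi x$ and $\mu$ uniform on the set of delays. The stationary game has the concave potential $f(x)=-\sum_l\int_0^{(\Pi x)_l}\ell_l$. By Theorem~\ref{thm:learning}, a toll computed from route counts makes the equilibrium set stable and globally attractive for every well-behaved rule. By Corollary~\ref{cor:adaptive}, convergence can be obtained without knowing $\Pi$, the latencies, the rates or the delays.

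A small case shows why a toll is needed. Take two parallel routes without link dynamics, $w(t)=-\beta x(t-\tau)$, and the rule $\cT_{ij}=\alpha[p_j-p_i]_+$ with $\alpha>0$. Without a toll, $y:=x_1-\frac12$ satisfies
\[
\dot y(t)=-\alpha\beta\,y(t-\tau)-2\alpha\beta\,y(t)\,|y(t-\tau)| .
\]
The equilibrium is unstable once $\alpha\beta\tau>\pi/2$, by linearization~\cite{Hale1993}. With $g=-\|x\|^2/2$, $\lambda=1/\tau$ and $k=25\beta$, it is stable and globally attractive for every $\alpha$, and for every other well-behaved rule.

\section{Conclusions}
\label{sec:conclusions}

For time-invariant Lipschitz mechanisms with bounded delays, exponentially stable internal dynamics and a potential stationary game, CCW can be enforced by a toll that sees only the population state. One anticipatory term per octave suffices, and the associated Bregman divergences yield a Lyapunov functional shared by all locally Lipschitz well-behaved rules. With at least four strategies, the potential structure is necessary once arbitrary payoff offsets are allowed. In the same dimensions, the gain needed to overcome delays, in the sense of Definition~\ref{def:gain}, grows logarithmically with the speed of the rule. We have not treated time-varying delays, discontinuous rules, rates of convergence, or the converses for $n\leq3$.

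\end{document}
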